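# Exact worst-case ratios between multi-commodity flow relaxations of the pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds for the pooling problem are usually obtained by relaxing the bilinear terms of a network flow model, and their quality depends on the commodities that the model tracks. Boland, Kalinowski and Rigterink studied nine such models. They showed that the models describe the same flows, and they ordered the McCormick relaxations by strength, leaving one relation as a conjecture. In this paper, we make both results quantitative. We first prove that the equivalence is stable, also on networks with cycles: if the linear constraints hold, the error in the amounts delivered to the outputs is at most twice the total residual of the bilinear equations. We then determine the scaling factors up to which the relaxations are equivalent. For instances with $n\ge3$ outputs, no positive lower bounds on flows, and any number of inputs and qualities, we find the exact worst-case ratio between the bounds of every ordered pair of the nine relaxations. Each ratio is one of
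$$1,\qquad 2,\qquad \frac{n+1}{2},\qquad \frac{n^2+n-1}{2n-1},\qquad n,\qquad \infty .$$
In particular, the conjecture is false. For every $n\ge2$, the relaxation conjectured to be the weaker one can be better by the factor $(n+1)/2$, and never by more.

**Keywords** Pooling problem · Bilinear programming · Linear relaxation · Multi-commodity flow · Worst-case analysis

## 1 Introduction

A model of the pooling problem has to record what each flow consists of. It can track qualities, origins, destinations, origins and destinations separately, or origin–destination pairs. Boland, Kalinowski and Rigterink [4] compared nine formulations that arise from these choices. Their main theorem [4, Theorem 5 and Corollary 7] says that a solution of one formulation can be converted efficiently into a solution of any other with the same flow. This concerns exact solutions, whereas a solver works with approximate solutions and with relaxations. For the relaxations, [4, Lemma 9] gives a partial order in which the relation MCF-(I+J)-PQ $\succeq$ MCF-(I×J)-Q is conjectured on computational evidence. The order does not say how far apart two bounds can be.

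Our contributions are as follows.

1. We strengthen the equivalence theorem to an error bound for points that violate the bilinear equations, with the best possible constant (Theorem 3). The proof also covers flows for which an invertibility lemma used in [4] fails.
2. We extend the equivalence to the McCormick relaxations. For $n\ge3$ outputs and every ordered pair of relaxations, we find the smallest factor by which a flow must be scaled down to pass from the first to the second (Theorem 6). When this factor is finite, the conversion takes polynomial time.
3. We disprove the conjecture, already with two inputs, two pools and two outputs. This completes the partial order (Corollary 13).

## 2 Literature review

**Formulations.** The P-formulation goes back to Haverly [9], the Q-formulation to Ben-Tal et al. [3], and the PQ-formulation to Tawarmalani and Sahinidis [12]. Alfaki and Haugland extended input commodities to networks with pool-to-pool arcs [1]. For networks without such arcs, they also introduced output fractions and a formulation with both kinds of fractions [2]. The remaining formulations considered here are from [4]. Gupte [7] proved the equivalence of quality and input commodity models on acyclic networks, and [4] treats cycles. Numbered statements of [4] refer to the preprint of June 2015.

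**Strength of relaxations.** The comparisons in [1, 2, 4] concern dominance and incomparability. Dey, Kocuk and Santana [6] and Jalilian and Kocuk [10] derive further relaxations from rank-one matrices attached to the pools; see Remark 14. We are not aware of earlier worst-case ratios between two of the nine relaxations, other than those given by dominance, or of a resolution of the conjecture.

**Distance from the optimum.** With a single output the problem is a linear program [8]. For networks without pool-to-pool arcs, Dey and Gupte [5] proved that the PQ bound is within a factor $n$ of the optimum and that this is tight. Xiang et al. [13, Corollary 3.6] bound the optimum on general networks by the sum of the single-output optima. Our comparison of the PQ relaxations with the optimum uses the same decomposition by outputs, and we claim no new idea for that part. The new part is the comparison of the relaxations with each other.

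## 3 Problem definition

Let $(V,A)$ be a directed graph whose vertices are partitioned into inputs $I$, pools $L$ and outputs $J$, and put $n=|J|$. No arc enters an input or leaves an output. Directed cycles are allowed. An instance is *standard* if no arc joins two pools. When an arc $a$ and vertices $v,w$ occur in one formula, $a=(v,w)$ unless stated otherwise.

For $\xi\in\mathbb R^A$, let $\mathrm{in}_v(\xi)$ and $\mathrm{out}_v(\xi)$ be the sums of $\xi$ over the arcs entering and leaving $v$. We call $\xi$ *conserved* if these sums agree at every pool, and a *flow* if in addition $\xi\ge0$. Given finite capacities $u_a$ and $C_v$, let $X$ be the set of flows $y$ with $y_a\le u_a$ for all arcs and $\mathrm{in}_v(y),\mathrm{out}_v(y)\le C_v$ for all vertices. The objective is to minimize $c^\top y$ for a given $c\in\mathbb R^A$.

Input $i$ has the value $\lambda_{ik}$ for quality $k\in K$. The amount $Z_{jk}$ of quality $k$ that reaches output $j$ has to satisfy
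$$\mu^{\min}_{jk}\,\mathrm{in}_j(y)\le Z_{jk}\le\mu^{\max}_{jk}\,\mathrm{in}_j(y),\qquad j\in J,\ k\in K, \tag{1}$$
where inequalities with an infinite bound are omitted. A matrix $T\in\mathbb R^{I\times J}$ is *admissible for $y$* if $Z_{jk}=\sum_i\lambda_{ik}T_{ij}$ satisfies (1). Admissibility is a homogeneous linear condition on $(y,T)$.

We write $\Delta_S$ for the set of probability vectors on $S$, $e_i$ for unit vectors and $\mathbf 1$ for the all-ones vector. Statements about running time assume rational data.

## 4 Formulations

### 4.1 Known formulations

We recall the nine formulations of [4], dropping the prefix MCF. Each of them requires $y\in X$.

**P.** There are variables $p_{vk}$ for $v\in I\cup L$, with $p_{ik}=\lambda_{ik}$ at the inputs, and conserved vectors $z_k$. The numbers $Z_{jk}=\mathrm{in}_j(z_k)$ satisfy (1), and
$$z_{ak}=p_{vk}y_a. \tag{2}$$

**I-Q and I-PQ.** In I-Q there are fractions $q_v\in\Delta_I$ for $v\in I\cup L$, with $q_i=e_i$ at the inputs, and conserved vectors $x^I_i$. The matrix $(\mathrm{in}_j(x^I_i))$ is admissible for $y$, and
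$$x^I_{ia}=q_{iv}y_a. \tag{3}$$
I-PQ adds
$$\sum_i x^I_i=y,\qquad \mathrm{out}_v(x^I_i)\le C_vq_{iv}\quad(v\in L,\ i\in I). \tag{4}$$

**J-Q and J-PQ.** In J-Q there are fractions $r_w\in\Delta_J$ for $w\in L\cup J$, with $r_j=e_j$ at the outputs, and conserved vectors $x^J_j$. The matrix $(\mathrm{out}_i(x^J_j))$ is admissible for $y$, and
$$x^J_{ja}=r_{jw}y_a. \tag{5}$$
J-PQ adds
$$\sum_j x^J_j=y,\qquad \mathrm{out}_v(x^J_j)\le C_vr_{jv}\quad(v\in L,\ j\in J). \tag{6}$$

**(I+J)-Q and (I+J)-PQ.** These impose I-Q and J-Q, respectively I-PQ and J-PQ, on a common flow $y$.

**(I×J)-Q and (I×J)-PQ.** The first adds to (I+J)-Q fractions $s_a\in\Delta_{I\times J}$ and conserved vectors $x^{IJ}_{ij}$. The matrix $(\mathrm{in}_j(x^{IJ}_{ij}))$ is admissible for $y$, and
$$s_{ija}=q_{iv}r_{jw},\qquad x^{IJ}_{ija}=s_{ija}y_a. \tag{7}$$
The second also contains (4), (6) and
$$\sum_{i,j}x^{IJ}_{ij}=y,\qquad x^{IJ}_{ija}\le u_as_{ija}. \tag{8}$$

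### 4.2 Linear relaxations

We use the McCormick inequalities [11] with the variable bounds of [4]. An equation $x=sy$ with $s\in[0,1]$ and $y\in[0,u]$ becomes
$$0\le x\le y,\qquad 0\le us-x\le u-y. \tag{9}$$
This is exact when $s\in\{0,1\}$. The first equation in (7) becomes
$$\max\{0,\,q_{iv}+r_{jw}-1\}\le s_{ija}\le\min\{q_{iv},r_{jw}\}. \tag{10}$$
Equation (2) is linear on arcs leaving an input and is kept there. On the other arcs, with $\lambda^-=\min_i\lambda_{ik}$ and $\lambda^+=\max_i\lambda_{ik}$, it becomes
$$\lambda^-y\le z\le\lambda^+y,\qquad \lambda^-(u-y)\le up-z\le\lambda^+(u-y). \tag{11}$$

We will use three observations.

- **(O1)** Let $s$ be a probability vector, and let $x$ be a vector with $0\le x\le us$ and coordinate sum $y$. Then (9) holds in every coordinate, since $us-x$ is nonnegative with sum $u-y$.
- **(O2)** If $s=1/N$ with $N\ge2$ and $u\ge Ny$, then the second pair in (9) follows from the first.
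- **(O3)** If $p=(\lambda^-+\lambda^+)/2$ and $u\ge2y$, then the second pair in (11) follows from the first.

### 4.3 Equivalence of formulations

**Lemma 1.** *For every flow $y$ there are $\sigma_v\in\Delta_I$ ($v\in I\cup L$) and $\tau_w\in\Delta_J$ ($w\in L\cup J$), with $\sigma_i=e_i$ at the inputs and $\tau_j=e_j$ at the outputs, such that every pool $v$ satisfies*
$$\mathrm{out}_v(y)\,\sigma_v=\sum_{(v',v)\in A}y_{(v',v)}\sigma_{v'},\qquad \mathrm{in}_v(y)\,\tau_v=\sum_{(v,w)\in A}y_{(v,w)}\tau_w. \tag{12}$$
*They can be computed in polynomial time. The vectors $(\sigma_{iv}y_a)_a$, $(\tau_{jw}y_a)_a$ and $(\sigma_{iv}\tau_{jw}y_a)_a$ are flows.*

*Proof.* At every pool with positive throughput, replace $\sigma_v$ by the weighted average prescribed by (12), and leave the other $\sigma_v$ unchanged. This is a continuous map from a product of simplices to itself, so it has a fixed point. The same argument gives $\tau$. All conditions are linear, so a solution can be found by linear programming.

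Conservation of the first two vectors is (12). For the third, as in [4, Lemma 6], the inflow and the outflow at a pool $v$ both equal $\sigma_{iv}\tau_{jv}\,\mathrm{in}_v(y)$. □

We call $\sigma$ and $\tau$ *input* and *output fractions* of $y$. They need not be unique. Define the *transfer matrix* $T(y)$ by
$$T_{ij}(y)=\sum_{(i,w)\in A}y_{(i,w)}\tau_{jw}.$$

**Lemma 2.** *Let $y$ be a flow, let $z$ be conserved, and let $p\in\mathbb R^{I\cup L}$ satisfy $z_a=p_iy_a$ on the arcs leaving each input $i$. Then*
$$\sum_j\Big|\mathrm{in}_j(z)-\sum_ip_iT_{ij}(y)\Big|\le2\sum_a|z_a-p_vy_a|.$$
*Moreover, $T_{ij}(y)=\sum_{(v,j)\in A}\sigma_{iv}y_{(v,j)}$, and $T(y)$ does not depend on the choice of $\sigma$ or $\tau$.*

*Proof.* For each input $i$, choose $\tau_i\in\Delta_J$ such that $\mathrm{out}_i(y)\tau_i$ is row $i$ of $T(y)$. For every $v\in I\cup L$, the sum of $y_a(\tau_w-\tau_v)$ over the arcs leaving $v$ is then zero. Summation by parts and conservation of $z$ give
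$$\sum_a(z_a-p_vy_a)(\tau_w-\tau_v)=\sum_az_a(\tau_w-\tau_v)=\sum_j\mathrm{in}_j(z)\,e_j-\sum_ip_i\,\mathrm{out}_i(y)\,\tau_i .$$
The inequality follows from $\|\tau_w-\tau_v\|_1\le2$.

Taking $p_v=\sigma_{iv}$ and $z_a=\sigma_{iv}y_a$ gives the second formula for $T_{ij}(y)$. One formula does not involve $\sigma$ and the other does not involve $\tau$, so $T(y)$ depends on neither. □

**Theorem 3.** *Let $y\in X$, on a network that may contain cycles.*

*(a) Suppose that a point with flow $y$ satisfies P, I-Q or J-Q, except possibly for the bilinear equations on arcs leaving pools (for J-Q, on arcs entering pools). Then, respectively, for all $k$, $i$ and $j$,*
$$\sum_j\Big|\mathrm{in}_j(z_k)-\sum_i\lambda_{ik}T_{ij}(y)\Big|\le2\sum_a|z_{ak}-p_{vk}y_a|,$$
$$\sum_j\big|\mathrm{in}_j(x^I_i)-T_{ij}(y)\big|\le2\sum_a|x^I_{ia}-q_{iv}y_a|,$$
$$\sum_i\big|\mathrm{out}_i(x^J_j)-T_{ij}(y)\big|\le2\sum_a|x^J_{ja}-r_{jw}y_a|.$$
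*The constant 2 cannot be reduced in any of these inequalities.*

*(b) For each of the nine formulations, $y$ extends to a feasible solution if and only if $T(y)$ is admissible for $y$. An extension can then be computed in polynomial time.*

*Proof.* (a) The first two inequalities are cases of Lemma 2. The third is the second applied to the network with all arcs reversed. By Lemma 2, its transfer matrix is $T(y)^\top$.

For sharpness, take one pool, two inputs with qualities $1$ and $0$, two outputs, and no specifications. Send one unit from each input, and send $\varepsilon$ and $2-\varepsilon$ to the outputs. On the two outgoing arcs let $x^I_1=(\varepsilon,1-\varepsilon)$ and $x^I_2=(0,1)$, and give input 1 the fraction $(1-\varepsilon)/(2-\varepsilon)$ at the pool. For $i=1$ the error is $\varepsilon$ and the residual is $\varepsilon/(2-\varepsilon)$. Their ratio tends to 2 as $\varepsilon\to0$. The same numbers serve for P, and the reversed example serves for J-Q.

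(b) Every formulation contains P, I-Q or J-Q. For a feasible solution the residuals in (a) vanish, so $T(y)$ is admissible.

Conversely, put $q=\sigma$, $r=\tau$ and $p_{vk}=\sum_i\lambda_{ik}\sigma_{iv}$, and define the other variables by the bilinear equations. Conservation follows from Lemma 1. The three matrices that have to be admissible all equal $T(y)$, and $\mathrm{in}_j(z_k)=\sum_i\lambda_{ik}T_{ij}(y)$. Constraints (4), (6) and (8) hold because the fractions sum to one and $y\in X$. □

We call $y$ *feasible* if it satisfies the condition in (b).

**Remark 4.** Part (b) is the equivalence theorem of [4]. The proof there uses [4, Lemma 1], which asserts that the linear system determining the commodity flows is nonsingular for every $y\in X$. This fails if one unit circulates between two pools and all other arcs are empty: the circulation itself lies in the kernel. The argument above needs no inverse, and its constant is unaffected by nearly singular cycles.

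### 4.4 Strength of formulations

For a formulation $f$, let $Y_f$ be the projection of its relaxation onto the $y$ variables. Let $Y_{\rm opt}$ be the convex hull of the feasible flows. These sets are compact and convex, and $0\in Y_{\rm opt}\subseteq Y_f$. Put $\underline z_f=\min\{c^\top y:y\in Y_f\}\le0$. Then $\underline z_{\rm opt}$ is the optimal value of the instance.

**Definition 5.** Let $\rho_n(f,g)$ be the least $\rho\ge1$ such that $\underline z_f\ge\rho\,\underline z_g$ for all instances with $n$ outputs, or $\infty$ if there is no such $\rho$.

Since $c$ is arbitrary, separation shows that the condition is equivalent to $Y_f\subseteq\rho Y_g$ for all these instances. The relation $f\succeq g$ of [4] says that $\rho_n(f,g)=1$ for all $n$. We abbreviate
$$\eta=\frac{n+1}{2},\qquad\kappa=\frac{n^2+n-1}{2n-1}.$$

**Theorem 6.** *For $n\ge3$, the value of $\rho_n(f,g)$ is the entry in row $f$ and column $g$ of Table 1. The finite entries are also upper bounds for $n=2$.*

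*If $g$ is one of the nine formulations and the entry $\rho$ is finite, then a solution of the relaxation of $f$ with flow $y$ can be converted in polynomial time into a solution of the relaxation of $g$ with flow $y/\rho$.*

**Table 1:** Worst-case ratios $\rho_n(f,g)$

| $f\ \backslash\ g$ | P | I-Q | J-Q | (I+J)-Q | (I×J)-Q | I-PQ | J-PQ | (I+J)-PQ | (I×J)-PQ | opt |
|---|---|---|---|---|---|---|---|---|---|---|
| P | 1 | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ |
| I-Q | ∞ | 1 | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ |
| J-Q | ∞ | ∞ | 1 | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ |
| (I+J)-Q | ∞ | 1 | 1 | 1 | $\kappa$ | ∞ | ∞ | ∞ | ∞ | ∞ |
| (I×J)-Q | ∞ | 1 | 1 | 1 | 1 | ∞ | ∞ | ∞ | ∞ | ∞ |
| I-PQ | 1 | 1 | $n$ | $n$ | $n$ | 1 | $n$ | $n$ | $n$ | $n$ |
| J-PQ | 2 | $n$ | 1 | $n$ | $n$ | $n$ | 1 | $n$ | $n$ | $n$ |
| (I+J)-PQ | 1 | 1 | 1 | 1 | $\eta$ | 1 | 1 | 1 | $\eta$ | $n$ |
| (I×J)-PQ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | $n$ |

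We prove the upper bounds in the rest of this section, for $n\ge2$, and the lower bounds in Section 5. All conversions are explicit apart from the use of Lemma 1, which gives the claim on running time.

A *routing* is a family of flows $(H_{ij})_{i\in I,j\in J}$ such that $H_{ij}$ vanishes on the arcs leaving inputs other than $i$ and on the arcs entering outputs other than $j$. Its *value matrix* has the entries $\mathrm{in}_j(H_{ij})=\mathrm{out}_i(H_{ij})$.

Given a solution $(y,q,x^I)$ of the relaxation of I-Q, let $\tau^i$ be output fractions of the flow $x^I_i$. Given a solution $(y,r,x^J)$ of the relaxation of J-Q, let $\sigma^j$ be input fractions of the flow $x^J_j$. Define
$$F_{ija}=x^I_{ia}\tau^i_{jw},\qquad G_{ija}=\sigma^j_{iv}x^J_{ja}. \tag{13}$$

**Lemma 7.** *$F$ and $G$ are routings whose value matrices are admissible for $y$. They satisfy $\sum_jF_{ij}=x^I_i$ and $\sum_iG_{ij}=x^J_j$.*

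*Proof.* Each $F_{ij}$ is a flow by Lemma 1. By (9), $x^I_i$ vanishes on the arcs leaving other inputs. Since $\tau^i_w=e_w$ at an output $w$, the family $F$ is a routing with $\mathrm{in}_j(F_{ij})=\mathrm{in}_j(x^I_i)$. The sum formula follows from $\tau^i_w\in\Delta_J$. The argument for $G$ is symmetric. □

**Proposition 8.** *The entries $1$, $2$ and $n$ in Table 1 are upper bounds.*

*Proof.* The entries 1 follow from the inclusion of constraints, together with $Y_{\text{I-PQ}}\subseteq Y_{\rm P}$, which is [1, Proposition 2]. For the latter, put $p_{vk}=\sum_i\lambda_{ik}q_{iv}$ and $z_k=\sum_i\lambda_{ik}x^I_i$. The nonnegative numbers $x^I_{ia}$ sum to $y_a$, and the nonnegative numbers $u_aq_{iv}-x^I_{ia}$ sum to $u_a-y_a$. This gives (11).

Now let $y\in Y_{\text{I-PQ}}$ and $H=F$, or let $y\in Y_{\text{J-PQ}}$ and $H=G$. The flows $y^j=\sum_iH_{ij}$ sum to $y$, so they lie in $X$. The flow $y^j$ enters only output $j$, and $\mathrm{in}_j(y^j)=\mathrm{in}_j(y)$. We may choose the output fraction $e_j$ for $y^j$ at every pool. Hence column $j$ of $T(y^j)$ is column $j$ of the value matrix of $H$, and the other columns vanish.

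By Theorem 3, each $y^j$ is feasible. Thus $y/n\in Y_{\rm opt}$. Averaging the extensions of the $y^j$ gives a solution with flow $y/n$ in any of the relaxations. This proves the bound $n$ in all four PQ rows.

For the entry 2, let $z^j$ be the $z$-part of the extension of $y^j$ constructed in Theorem 3. The pair $(y/2,\ \frac12\sum_jz^j)$ satisfies the linear constraints of P and the first pair in (11). Choose the midpoints for $p$ at all pools and apply (O3). □

To reach the (I×J) relaxations, we have to construct the fractions $s_a$.

**Lemma 9.** *Let $u\ge0$, $q\in\Delta_I$ and $r\in\Delta_J$. Let $W\ge0$ be an $I\times J$ matrix with row sums at most $uq$ and column sums at most $ur$. Then there is a matrix $S\ge0$ with row sums $q$, column sums $r$ and $W\le uS$. It satisfies (10).*

*Proof.* If $u=0$, take $S=qr^\top$. Otherwise, the vectors $\alpha=uq-W\mathbf 1$ and $\beta=ur-W^\top\mathbf 1$ are nonnegative and have the same sum $D$. Put $uS=W+\alpha\beta^\top/D$, omitting the last term if $D=0$.

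Clearly $S_{ij}\le\min\{q_i,r_j\}$. Also, $1-q_i-r_j+S_{ij}$ is the sum of the entries outside row $i$ and column $j$, so it is nonnegative. □

**Lemma 10.** *Let $H$ be a routing such that $y=\sum_{i,j}H_{ij}$ lies in $X$ and the value matrix is admissible for $y$. Put $x^I_i=\sum_jH_{ij}$ and $x^J_j=\sum_iH_{ij}$. Suppose that fractions $q$ and $r$, with the prescribed values at inputs and outputs, satisfy the inequalities in (4) and (6) as well as*
$$x^I_{ia}\le u_aq_{iv}\quad(v\in L),\qquad x^J_{ja}\le u_ar_{jw}\quad(w\in L). \tag{14}$$
*Then $y\in Y_{\text{(I×J)-PQ}}$.*

*Proof.* Since $H$ is a routing, (14) also holds when $v$ is an input or $w$ is an output. Put $x^{IJ}=H$, and obtain $s_a$ from Lemma 9 applied to the matrix $(H_{ija})_{i,j}$. Then (8) and (10) hold, and (O1) gives (9) for $x^I$, $x^J$ and $x^{IJ}$. The three matrices that have to be admissible all equal the value matrix of $H$. □

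The routing $F$ is compatible with the fractions $q$ but may be incompatible with $r$, and the reverse holds for $G$. Using either one alone would cost a factor $n$. Mixing them divides this loss between the two sides.

**Proposition 11.** $Y_{\text{(I+J)-PQ}}\subseteq\eta\,Y_{\text{(I×J)-PQ}}$.

*Proof.* Take a solution of the relaxation of (I+J)-PQ, define $F$ and $G$ by (13), and put
$$H=\frac{F+G}{n+1},\qquad q'_v=\frac{q_v+\sum_j\sigma^j_v}{n+1},\qquad r'_v=\frac{r_v+\mathbf 1}{n+1}\qquad(v\in L).$$
Here $q'_v$ and $r'_v$ are probability vectors. Both $F$ and $G$ sum to $y$, so $H$ is a routing with total flow $y/\eta\in X$. By Lemma 7, its value matrix is admissible for $y/\eta$.

On an arc leaving a pool $v$,
$$(n+1)\sum_jH_{ija}=x^I_{ia}+\sum_j\sigma^j_{iv}x^J_{ja}\le u_a\Big(q_{iv}+\sum_j\sigma^j_{iv}\Big).$$
On an arc entering a pool $w$,
$$(n+1)\sum_iH_{ija}=\sum_iF_{ija}+x^J_{ja}\le y_a+x^J_{ja}\le u_a(1+r_{jw}).$$
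This is (14) for $H$, $q'$ and $r'$.

Next, sum the two identities over the arcs leaving, respectively entering, a pool $v$. By (4), (6) and $\mathrm{out}_v(x^J_j)\le\mathrm{out}_v(y)\le C_v$, we obtain the same bounds with $C_v$ in place of $u_a$. These are the inequalities in (4) and (6) for the new solution. Lemma 10 now applies. □

In the Q relaxations the commodities need not sum to $y$. We therefore keep the original $x^I$ and $x^J$, up to scaling, and mix $F$ and $G$ with unequal weights.

**Proposition 12.** $Y_{\text{(I+J)-Q}}\subseteq\kappa\,Y_{\text{(I×J)-Q}}$.

*Proof.* Put $\gamma=n/(2n-1)$, $\bar\gamma=1-\gamma$ and $\theta=1/\kappa$. Note that
$$\kappa=1+n\bar\gamma=1+(n-1)\gamma.$$
Given a solution of the relaxation of (I+J)-Q, we use the flows $\theta y$, $\theta x^I$ and $\theta x^J$, together with
$$x^{IJ}=H=\theta(\gamma F+\bar\gamma G),\qquad q'_v=\theta\Big(q_v+\bar\gamma\sum_j\sigma^j_v\Big),\qquad r'_w=\theta(\gamma\mathbf 1+\bar\gamma r_w).$$
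The formula for $q'_v$ gives $e_v$ at an input. The formula for $r'_w$ is used at pools only, and $r'_w=e_w$ at an output.

We have $q'=\theta q+(1-\theta)q''$ and $r'=\theta r+(1-\theta)r''$, where at the pools
$$q''_v=\frac1n\sum_j\sigma^j_v\in\Delta_I,\qquad r''_w=\frac{\mathbf 1-r_w}{n-1}\in\Delta_J.$$
So the (I+J) part of the new point is a convex combination of the given solution and a solution with zero flow. It therefore satisfies the relaxation of (I+J)-Q. By Lemma 7, $H$ is a routing whose value matrix is admissible for $\theta y$.

It remains to find $s_a$. Fix $a=(v,w)$ and suppress the indices $a,v,w$ on the variables. By (9), we have $x^I_i\le uq_i$, $x^J_j\le u$, and $\sum_ix^I_i\le u$. Hence
$$\sum_jH_{ij}=\theta\Big(\gamma x^I_i+\bar\gamma\sum_j\sigma^j_ix^J_j\Big)\le uq'_i .$$
If $w$ is a pool, then also
$$\sum_iH_{ij}\le\theta(\gamma u+\bar\gamma x^J_j)\le ur'_j.$$
If $w$ is an output, only column $w$ of $H$ is nonzero, and its sum is at most $u$ by the row bounds. In both cases, Lemma 9 gives a matrix $s$ with marginals $q'$ and $r'$ that satisfies (10) and $H\le us$.

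Since $0\le H_{ij}\le\theta y$, the only inequality of (9) left to check is
$$us_{ij}-H_{ij}\le u-\theta y. \tag{15}$$

*Case 1: $w$ is a pool.* An entry of the nonnegative matrix $us-H$ is at most its column sum. Therefore
$$us_{ij}-H_{ij}\le ur'_j-\theta\bar\gamma x^J_j=\theta\big(\gamma u+\bar\gamma(ur_j-x^J_j)\big)\le\theta(u-\bar\gamma y).$$
This implies (15), because $\theta(u+\gamma y)\le\theta(1+\gamma)u\le u$.

*Case 2: $w$ is an output.* For $j\ne w$, the left side of (15) is zero. For $j=w$, we have $s_{iw}=q'_i$ and $H_{iw}=\theta(\gamma x^I_i+\bar\gamma\sigma^w_iy)$. Hence
$$\begin{aligned}us_{iw}-H_{iw}&=\theta\Big[\gamma(uq_i-x^I_i)+\bar\gamma\sigma^w_i(u-y)+\bar\gamma u\Big(q_i+\sum_{j\ne w}\sigma^j_i\Big)\Big]\\&\le\theta\big[(u-y)+n\bar\gamma u\big]=u-\theta y.\qquad\square\end{aligned}$$

## 5 Worst-case instances

To prove $\rho_n(f,g)\ge1/\theta_0$, it suffices to give a flow $y\in Y_f$ such that $\theta y\in Y_g$ implies $\theta\le\theta_0$. The bound then also holds if $f$ is replaced by a weaker formulation or $g$ by a stronger one.

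Inputs and outputs are numbered separately. Capacities that are not specified are finite and sufficiently large. Fractions at pools that are not specified are uniform. By *indicator qualities* we mean that $K=I$ and that $\lambda_{ik}$ is 1 for $i=k$ and 0 otherwise. Admissibility then bounds each ratio $T_{ij}/\mathrm{in}_j(y)$, and the bounds are 0 and 1 unless specified.

We will use that, by (9) and (10), the relaxation of (I×J)-Q implies
$$0\le x^{IJ}_{ija}\le u_a\min\{q_{iv},r_{jw}\}. \tag{16}$$
In particular, $x^{IJ}$ is a routing.

### 5.1 The ratio $\eta$

Let $n\ge2$. Take $n$ inputs with indicator qualities, two pools $\ell_1,\ell_2$ of capacity $n$, and $n$ outputs. All input-to-pool and pool-to-output arcs are present, with
$$u_{(i,\ell_1)}=n,\qquad u_{(\ell_1,j)}=1,\qquad u_{(i,\ell_2)}=1,\qquad u_{(\ell_2,j)}=n.$$
Output $j$ requires a share of at least $(n+1)/(2n)$ from input $j$. Let $y=1$ on every arc.

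Let $x^I$ send $1/n$ along every path $i\to\ell_1\to j$, and one unit along every path $j\to\ell_2\to j$. Let $x^J$ send one unit along every path $j\to\ell_1\to j$, and $1/n$ along every path $i\to\ell_2\to j$. With uniform fractions, (4), (6) and (14) hold, so (9) follows from (O1). In both families, output $j$ receives $1+1/n$ of its two units from input $j$. Thus $y\in Y_{\text{(I+J)-PQ}}$.

Now take any solution of the relaxation of (I×J)-Q, with flow $y'$. Apply (16) to the commodity $(j,j)$ on the arcs $(\ell_1,j)$ and $(j,\ell_2)$. The latter is the only arc on which this commodity can enter $\ell_2$. We obtain
$$\frac{n+1}{2n}\,\mathrm{in}_j(y')\le\mathrm{in}_j(x^{IJ}_{jj})\le q_{j\ell_1}+r_{j\ell_2}.$$
Summing over $j$ gives
$$\sum_j\mathrm{in}_j(y')\le\frac{4n}{n+1}. \tag{17}$$
Since $y$ delivers $2n$ units, both entries $\eta$ are exact.

For explicit costs, charge $-1$ on every arc entering an output and 0 elsewhere. By (17) and Proposition 11,
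$$\underline z_{\text{(I+J)-PQ}}=-2n,\qquad \underline z_{\text{(I×J)-Q}}=-\frac{4n}{n+1}.$$
For $n=2$ the two bounds are $-4$ and $-8/3$.

This separation does not depend on loose capacities. Add an arc of capacity $3(n+1)$ from input $j$ to output $j$, for every $j$. Filling these arcs makes any flow through the pools feasible, so every arc and pool capacity is attained by a feasible flow. If $y$ is zero on the new arcs, the argument still shows that $\theta y\in Y_{\text{(I×J)-Q}}$ implies $\theta\le1/\eta$.

### 5.2 The ratios $n$ and $2$ between relaxations

Take $n$ inputs with indicator qualities, one pool $\ell$ of capacity $n$, and $n$ outputs. Output $j$ requires the share 1 from input $j$ and the share 0 from every other input. Let $y=1$ on all arcs $(i,\ell)$ and $(\ell,j)$.

First let $u_{(i,\ell)}=1$ and $u_{(\ell,j)}=n$. Unit flows along the paths $j\to\ell\to j$ show that $y\in Y_{\text{I-PQ}}$. If $\theta y\in Y_{\text{J-Q}}$, then $\theta\le x^J_{j,(j,\ell)}\le r_{j\ell}$ for all $j$, so $\theta\le1/n$.

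Next let $u_{(i,\ell)}=n$ and $u_{(\ell,j)}=1$. The same paths show that $y\in Y_{\text{J-PQ}}$. If $\theta y\in Y_{\text{I-Q}}$, then $\theta\le x^I_{j,(\ell,j)}\le q_{j\ell}$ for all $j$, so $\theta\le1/n$.

Finally, suppose that $\theta y\in Y_{\rm P}$ in this second instance. The variable $z$ for quality 1 equals $\theta$ on $(\ell,1)$ and 0 on $(\ell,2)$. By (11), $\theta\le p_{\ell1}\le1-\theta$, so $\theta\le1/2$.

This proves all lower bounds in the rows I-PQ and J-PQ.

### 5.3 The ratio $n$ to the optimum

Following the idea of Dey and Gupte [5], we use outputs with almost equal requirements. Take two inputs with qualities 0 and 1, and one pool $\ell$. Output $j$ requires exactly the quality $\mu_j$, where the $\mu_j\in[\frac12,\frac12+\varepsilon]$ are distinct and $0<\varepsilon<\frac12$. Let $u_{(\ell,j)}=1$ and $u_{(i,\ell)}=C_\ell=n$.

A feasible flow serves at most one output, so every flow in $Y_{\rm opt}$ delivers at most one unit. On the other hand, put $t=1/(1+2\varepsilon)$. Route $(1-\mu_j)t$ from the first input and $\mu_jt$ from the second input to each output $j$. Every path carries at most $1/2$, so Lemma 10 applies with uniform fractions. The resulting flow in $Y_{\text{(I×J)-PQ}}$ delivers $nt$ units. Letting $\varepsilon\to0$ proves the remaining entries $n$.

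### 5.4 The infinite ratios

Let $n\ge3$. Take one pool $\ell$ and four inputs with the values $0,1,2,2$ of a single quality. All lower quality bounds are 0. The upper bound is 4 at output 3, where it is redundant for the exact problem, and 0 at the other outputs.

Write $b_i=y_{(i,\ell)}$ and $t_j=y_{(\ell,j)}$. In the relaxations of P, I-Q and J-Q, positive quality can be delivered only to output 3. Together with the first pairs in (9) and (11), this gives the homogeneous necessary conditions
$$\text{P: }\ b_2+2b_3+2b_4\le2t_3,\qquad\text{I-Q: }\ b_i\le t_3\ \ (i\ge2),\qquad\text{J-Q: }\ t_j\le b_1\ \ (j\ne3).$$

Table 2 lists four flows, all with $t_j=0$ for $j>3$. The symbol $i\to j$ denotes one unit on the path $i\to\ell\to j$. The witnesses satisfy the McCormick inequalities by (O2) and (O3).

**Table 2:** Flows that separate the relaxations at every scale

| $b$ | $(t_1,t_2,t_3)$ | Belongs to | Witness | Violates the condition for |
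|---|---|---|---|---|
| $(0,2,0,0)$ | $(1,0,1)$ | P | $z=2$ on $(2,\ell)$ and $(\ell,3)$, and 0 elsewhere | I-Q and J-Q |
| $(1,0,1,1)$ | $(2,0,1)$ | I-Q | $x^I$: $1\to1$, $3\to3$, $4\to3$ | J-Q |
| $(1,0,1,0)$ | $(1,1,0)$ | J-Q | $x^J$: $1\to1$, $1\to2$ | I-Q |
| $(1,0,1,1)$ | $(1,1,1)$ | (I+J)-Q | $x^I$ as in the second row; $x^J$: $1\to1$, $1\to2$, $3\to3$ | P |

The first flow gives row P of Table 1, because every other column is at least as strong as I-Q or J-Q. The second and third flows give the infinite entries between Q relaxations.

By Proposition 12, a positive multiple of the fourth flow lies in all four Q relaxations. No positive multiple of it lies in $Y_{\rm P}$. By Proposition 8, $Y_g\subseteq2Y_{\rm P}$ for every PQ formulation $g$ and for $g={\rm opt}$. This gives the remaining infinite entries.

### 5.5 The ratio $\kappa$

Let $n\ge3$. Take inputs $0,1,\dots,n$ with indicator qualities, pools $\ell_1,\ell_2,h_1,\dots,h_n$, and outputs $1,\dots,n$. Put $d(1)=2$ and $d(j)=1$ for $j\ge2$. Thus $d(j)\notin\{j,3\}$ for all $j$. For $j=1,\dots,n$, the arcs and their flows are
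$$y=n-1\ \text{ on }\ (0,h_j),\ (j,h_j),\ (h_j,\ell_1),\ (h_j,d(j)),\ (\ell_1,j),$$
$$y=n\ \text{ on }\ (j,\ell_2),\ (\ell_2,j).$$
Let $u_{(\ell_1,j)}=n-1$ and $u_{(j,\ell_2)}=n$. Output $j$ requires a share of at least $n/\mathrm{in}_j(y)$ from input $j$, and allows a share of at most $(n-1)/\mathrm{in}_j(y)$ from input 0.

*The flow $y$ lies in $Y_{\text{(I+J)-Q}}$.* Put $q_{\ell_1}=e_0$, and let all other fractions at pools be uniform. Define the commodities as follows.

- $x^I_0$ sends $n-1$ along each path $0\to h_j\to\ell_1\to j$.
- For $j\ge1$, $x^I_j$ sends $n-1$ along $j\to h_j\to d(j)$, and $n$ along $j\to\ell_2\to j$.
- $x^J_j$ sends $n-1$ along $j\to h_j\to\ell_1\to j$. It also sends $n-1$ along $i\to h_i\to j$ for each $i$ with $d(i)=j$, and one unit along $i\to\ell_2\to j$ for each $i\ge1$.

Equation (3) holds exactly on the arcs leaving an input or $\ell_1$. Equation (5) holds exactly on the arcs entering an output or $\ell_2$. In all other cases (O2) applies. In both families, output $j$ receives $n$ units from input $j$ and at most $n-1$ units from input 0, so both matrices are admissible.

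*If $\theta y\in Y_{\text{(I×J)-Q}}$, then $\theta\le1/\kappa$.* The commodity $x^I_0$ has value $\theta n(n-1)$, and each output accepts at most $\theta(n-1)$ of it. So output 3 receives exactly $\theta(n-1)$. This amount must use the arc $(\ell_1,3)$, because input 0 cannot reach $\ell_2$ and no pool $h_i$ has an arc to output 3. By (9), $q_{0\ell_1}\ge\theta$.

The commodity $x^{IJ}_{jj}$ cannot use an arc $(h_i,j)$, since such an arc has $i\ne j$ and the commodity cannot enter $h_i$. Applying (16) on $(\ell_1,j)$ and $(j,\ell_2)$ gives
$$\theta n\le\mathrm{in}_j(x^{IJ}_{jj})\le(n-1)\,q_{j\ell_1}+n\,r_{j\ell_2}.$$
Summing over $j=1,\dots,n$, we obtain
$$\theta n^2\le(n-1)(1-\theta)+n,$$
which is $\theta\le1/\kappa$. This completes the proof of Theorem 6. □

### 5.6 Consequences

**Corollary 13.** *The formulations (I+J)-PQ and (I×J)-Q are incomparable, so the relation conjectured in [4, Lemma 9, edge 24] is false. Over all instances, $f\succeq g$ holds exactly for the entries 1 of Table 1.*

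*Proof.* The entries 1 hold for every $n$, since their proof does not use $n\ge2$. All other entries exceed 1 for $n=3$. □

**Remark 14.** The factor $\eta$ also applies to the rank-one relaxations of standard instances. Use one variable $W_{ij}$ for each path $i\to v\to j$ through a pool $v$. With zero lower bounds, the row-wise and column-wise hulls of [6] together require probability vectors $q$ and $r$ with
$$W_{ij}\le u_{(v,j)}q_i,\qquad \sum_jW_{ij}\le C_vq_i,\qquad W_{ij}\le u_{(i,v)}r_j,\qquad \sum_iW_{ij}\le C_vr_j.$$
The refinement [10, (7)] also requires a matrix $S\ge0$ with marginals $q,r$ and $W\le C_vS$.

The routing in Proposition 11 satisfies the displayed system, after any weight on non-neighbours of $v$ is moved to neighbours. Lemma 9 with $u=C_v$ then supplies $S$. Conversely, the displayed system implies (17) in the instance of Section 5.1. So on standard instances with $n\ge2$ outputs, the worst-case ratio from (I+J)-PQ to either relaxation is exactly $\eta$.

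## 6 Conclusion and outlook

### 6.1 Conclusion

We replaced the exact equivalence of the nine formulations by a sharp error bound. For $n\ge3$ outputs, we also replaced the partial order of their McCormick relaxations by a table of exact ratios. In the experiments of [4], commodities for input–output pairs improved the bounds very little. In the worst case they improve on (I+J)-PQ by the factor $(n+1)/2$, which is about half of the largest possible gap between that relaxation and the optimum.

### 6.2 Outlook

The hypotheses of Lemma 10 are linear in $(H,q,r)$, and the extension in Theorem 3 satisfies them. They therefore define a relaxation that is at least as strong as (I×J)-PQ and needs no variables $s_{ija}$. We have not tested it computationally.

Some of our instances use about $n$ qualities, and the ratios may be smaller when the number of qualities is fixed. The entry $\kappa$ is the only one for which we use pool-to-pool arcs, and we leave its value on standard instances open. For $n=2$, we have not determined the entries covered by Sections 5.4 and 5.5.
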